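# ORDER-PRESERVING M-MEASURES OF LOCATION

Claude

*Autonomous unpublished manuscript*

Location and scale are often defined together by two equations, $E\psi((X-\theta)/s)=0$ and $E\chi((X-\theta)/s)=0$, with $\psi$ odd and $\chi$ even. For bounded $\psi$ and $\chi$ we determine when these equations define a measure of location in the sense of Bickel and Lehmann, that is, one which respects stochastic order. Apart from the median and trivial cases, this happens precisely when, up to constant factors, $\psi$ is nondecreasing and $\chi=|\psi|-2\alpha$. The members of this class that are weakly continuous at all distributions are identified. They are the only everywhere continuous pairs, consisting of a location measure and a nontrivial scale, that are preserved under pooling of populations. Efficiency relative to $\bar X$ is then studied over all continuous distributions with finite variance. For smooth $\psi$, concave and strictly increasing on $(0,\infty)$, it is bounded away from zero if and only if $\liminf_{x\to\infty}x^2\psi'(x)>0$. For $\psi(x)=x/(1+|x|)$ the sharp bound is $(1-2\alpha)^2$, as for the $\alpha$-trimmed mean. Over symmetric unimodal distributions the bound is strictly higher than that of the trimmed mean.

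*AMS subject classifications.* Primary 62G35; Secondary 62G05, 62G20.

*Key words and phrases.* Measures of location, stochastic order, simultaneous M-estimators, robustness, pooling, efficiency, trimmed means.

## 1. Conditions for a location-scale pair

The M-estimators of Huber (1964) were designed for a symmetric error distribution, whose center they all estimate. Without symmetry each of them estimates a functional of its own, and one has to ask whether that functional deserves to be called a location. Bickel and Lehmann (1975), referred to below as BL, proposed a test. They call $\mu$ a *measure of location* if

(i) $\mu(X)\le\mu(Y)$ whenever $Y$ is stochastically larger than $X$;

(ii) $\mu(aX+b)=a\mu(X)+b$ for $a>0$;

(iii) $\mu(-X)=-\mu(X)$.

M-estimators do badly on this test. With one estimating equation, condition (ii) forces the score function to be a power, and robustness is lost (BL, Theorem 2, under regularity conditions). The usual remedy is to solve two equations,

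$$E\,\psi\Big(\frac{X-\theta}{s}\Big)=0,\qquad E\,\chi\Big(\frac{X-\theta}{s}\Big)=0,\qquad s>0, \tag{1.1}$$

with $\psi$ odd and $\chi$ even. BL observe that when Huber's estimators are treated in this way, it is (i) that fails. Their final choice is the $\alpha$-trimmed mean, which satisfies all three conditions, is robust, and has efficiency at least $(1-2\alpha)^2$ relative to $\bar X$.

Is the loss of (i) the price of estimating scale, or only of the customary way of doing it? We shall see that it is the latter. Every bounded monotone $\psi$, other than that of the median, has exactly one family of bounded partners $\chi$ which preserves order (Theorem 1). One of the resulting measures has the full efficiency guarantee of the trimmed mean (Theorem 5), and a better guarantee under symmetry and unimodality (Theorem 6 and its corollary).

The same class can be reached without writing down any equations. By a *scale* we mean a functional $S\ge0$, not identically zero, with $S(aX+b)=|a|S(X)$ for $a\ne0$. We call a pair $T=(\mu,S)$ *robust* if it is defined and weakly continuous at every distribution on the line; compare Hampel (1971). Consider the following pooling condition.

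(P) If $T(F)=T(G)$, then $T(\lambda F+(1-\lambda)G)=T(F)$ for $0<\lambda<1$.

Thus two populations which agree in location and in scale keep these values when they are merged, as is the case for the mean and standard deviation. BL consider a mixture condition on $\mu$ alone, their (iv), and put it aside as too restrictive. Condition (P) leaves more room, and Theorems 2 and 3 list all robust pairs which satisfy it together with (i)–(iii).

Some related work should be mentioned. For a single real functional, conditions of the type of (P) are known to lead to one estimating equation; see Weber (2006), and Barczy and Páles (2024), who leave parameters of higher dimension for future research. Dudley (2006) and Dudley, Sidenko and Wang (2009) show that the location and scale defined by the $t_\nu$ likelihood, $\nu>1$, extend to a robust pair, but they do not adopt (i). Bassett (1991) keeps monotonicity and shows that, together with equivariance and a breakdown point of one half, it leads to the median. The efficiency bounds for trimmed means which serve as our standard are due to Bickel (1965) in the symmetric case and to BL in general. The score $x/(1+|x|)$ is associated with Fair (1974); what is new here is the scale equation with which it is coupled.

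## 2. Some examples

We begin with an instance of the difficulty. Take Huber's Proposal 2, with $\psi(x)=\max\{-1,\min(x,1)\}$ and $\chi=\psi^2-\frac38$. For the sample $(-3,0,0,15)$ the solution of (1.1) is $\theta=1$, $s=6$. For $(-6,0,0,15)$ it is $\theta=2$, $s=12$. Lowering one observation has inflated the scale, released the observation on the other side, and raised the estimate.

To prevent this, call $(\psi,\alpha)$ *admissible* if $\psi$ is odd and nondecreasing, $\psi(\infty)=1$, and $\psi(0+)<2\alpha<1$. Put

$$\chi=|\psi|-2\alpha. \tag{2.1}$$

Let $R\ge0$ be independent of $X$, with $P(R\le x)=\psi(x+)$ for $x\geq 0$. If $X$ has a continuous distribution, the sum and difference of the equations (1.1) become

$$P(X>\theta+sR)=\alpha=P(X<\theta-sR). \tag{2.2}$$

We call these the *balanced* equations. They say that the positive and negative deviations from $\theta$ have the same M-scale $s$.

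Suppose that $X$ has an everywhere positive density. Let $U(s)$ be the $(1-\alpha)$-quantile of $X-sR$, and $L(s)$ the $\alpha$-quantile of $X+sR$. Both are continuous in $s\ge0$; the first is strictly decreasing, the second strictly increasing, and $L(0)<U(0)$. If they never met, some $\theta$ would lie between them for all $s$. We should then have $P(|X-\theta|>sR)\ge2\alpha$ for all $s$, whereas this probability tends to $\psi(0+)$. Hence (2.2) has exactly one solution. It has $s>0$ and

$$\theta=\max_{s\ge0}\ \min\{L(s),U(s)\}. \tag{2.3}$$

Quantiles respect stochastic order, so (2.3) satisfies (i). Conditions (ii) and (iii) follow from uniqueness.

Three cases will illustrate the class.

(a) If $R\equiv1$, then $\theta$ is the average of the $\alpha$- and $(1-\alpha)$-quantiles and $s$ is half their distance.

(b) If $R$ is uniform on $(0,1)$, then $\psi$ is Huber's function. Thus Proposal 2 is repaired by writing $|\psi|$ in place of $\psi^2$.

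(c) If $R$ is the ratio of two independent standard exponential variables, then

$$\psi(x)=\frac{x}{1+|x|}. \tag{2.4}$$

For the distribution with mass $p$ at 1 and $1-p$ at 0, where $\alpha<p<1-\alpha$, the equations give $\theta=(p-\alpha)/(1-2\alpha)$. This is also the value of the $\alpha$-trimmed mean, a coincidence to which we return in Section 6.

## 3. The order condition

It is convenient to work with a class of densities that is open under small perturbations. Let $\Omega$ consist of the continuous positive densities $f$ for which $(1+x^2)f(x)$ has a finite positive limit as $|x|\to\infty$. This class is convex and invariant under nonsingular affine maps. It is dense in $L^1$ among densities, and weakly dense among all distributions. We identify a density with its distribution and write $\Psi=(\psi,\chi)$.

**THEOREM 1.** *Let $\psi$ be odd and $\chi$ even, both bounded and measurable. Suppose that $\chi$ takes each sign on a set of positive measure, and that $\psi$ is not almost everywhere a multiple of $\operatorname{sgn}x$. Then the following are equivalent.*

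(a) *There is a measure of location $\mu$ on $\Omega$ such that $\mu(F)=\theta$ whenever $F\in\Omega$ and $(\theta,s)$ solves (1.1).*

(b) *After multiplying $\psi$ and $\chi$ by nonzero constants and changing them on a null set, (2.1) holds with $(\psi,\alpha)$ admissible.*

The assumption on $\chi$ says only that the scale equation is nontrivial and can be satisfied. The assumption on $\psi$ excludes $\psi=0$ and the median. No monotonicity or smoothness is assumed.

PROOF. Section 2 shows that (b) implies (a). Assume (a). Let $\Omega_1$ be the set of continuously differentiable $f\in\Omega$ with $(1+|x|)f'(x)$ integrable, and let $Z_1$ consist of those $f\in\Omega_1$ with $\int\Psi f=0$. This set is not empty, since we can mix two symmetric members of $\Omega_1$ whose integrals against $\chi$ have opposite signs. Put

$$w(h)=-\int\Psi h',\qquad v(f)=-\int\Psi\,(xf)'.$$

These are the rates at which $E\Psi$ changes when mass is moved to the right and when the scale is increased. Let $C\subset\mathbb R^2$ be the convex cone of all $w(h)$ with $h$ nonnegative, smooth and of compact support. By parity, no nontrivial combination of $\psi$ and $\chi$ is almost everywhere constant. Hence $C$ has interior points.

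1. *For $f\in Z_1$, neither $v(f)$ nor $-v(f)$ is interior to $C$.*

Suppose that $-\epsilon v(f)$ is interior, where $\epsilon=\pm1$. For some $\delta>0$ the point $y=-\epsilon v(f)-\delta w(f)$ is also interior. It therefore lies inside a triangle with vertices $w(h_1),w(h_2),w(h_3)$ in $C$.

Let $X$ have density $f$, and let $f_t$ be the density of $e^{\epsilon t}X+\delta t$. Differentiation in $L^1$ gives $\int\Psi f_t=-ty+o(t)$. For small $t>0$ there is thus a convex combination $h$ of the $h_j$ with $\int\Psi f_t=-t\,w(h)$. The function $f_t-th'$ belongs to $\Omega$ when $t$ is small, and it has integral zero against $\Psi$. So its location is 0. But it is stochastically larger than $f_t$, whose location is $\delta t>0$. This contradicts (i).

2. *There is a number $\lambda$ such that $\psi$ and $\phi=\psi+\lambda\chi$ are nondecreasing, up to null sets, and*

$$\int xf(x)\,d\phi(x)\ge0\qquad\text{for all } f\in Z_1. \tag{3.1}$$

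Reflecting $h$ changes $(w_1,w_2)$ into $(w_1,-w_2)$. By step 1, $C$ is not the whole plane. After a change in the sign of $\psi$, if necessary, its closure is therefore $\{w_1\ge\kappa|w_2|\}$ for some $0\le\kappa<\infty$. It follows that $\psi$ and $\psi\pm\kappa\chi$ have nonnegative derivatives in the sense of distributions.

By step 1 again, the convex set $v(Z_1)$ lies in $\{|v_1|\le\kappa|v_2|\}$. Reflecting $f$ changes $(v_1,v_2)$ into $(-v_1,v_2)$. If $v_1=0$ throughout $v(Z_1)$, take $\lambda=0$. Otherwise fix a point $(v_1,v_2)$ of the set with $v_1\neq0$, and hence $v_2\ne0$. No point of the set has a second coordinate $v_2'$ of the opposite sign. For then $(0,v_2')$ would be in the set, and the segment joining it to $(v_1,v_2)$ would cross the first axis away from the origin. Take $\lambda=\kappa\operatorname{sgn}v_2$.

In both cases $v_1(f)+\lambda v_2(f)\ge0$ on $Z_1$, and integration by parts gives (3.1).

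3. *The function $\phi$ is constant on $(-\infty,0)$.*

By (3.1), the convex set of triples $(\int\psi f,\int\chi f,\int xf\,d\phi)$, $f\in\Omega_1$, misses the half-line $\{(0,0,z):z<0\}$. Separating the two, we obtain $(a,b,c)\ne0$ with $c\ge0$ and

$$c\int xf\,d\phi\ge\int(a\psi+b\chi)f\qquad\text{for all } f\in\Omega_1.$$

By a passage to the limit this holds for all nonnegative smooth $f$ of compact support. If $c=0$, then $a\psi+b\chi\le0$ almost everywhere. Integrating against a member of $Z_1$ shows that it vanishes, and so $a=b=0$. We may therefore take $c=1$, so that, as measures,

$$x\,d\phi\ge(a\psi+b\chi)\,dx. \tag{3.2}$$

Averaging (3.2) with its reflection gives $\lambda x\chi'\ge b\chi$ in the sense of distributions. If $\lambda=0$, then $b=0$, because $\chi$ takes both signs. If $\lambda\ne0$, the function $x^{-b/\lambda}\lambda\chi(x)$ is nondecreasing on $(0,\infty)$, up to a null set, and takes both signs. It is thus bounded away from zero near 0 and near $\infty$. Since $\chi$ is bounded, the first fact gives $b/\lambda\ge0$ and the second gives $b/\lambda\le0$. So again $b=0$.

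On $(1,\infty)$ we now have $d\phi\ge a\psi(x)\,dx/x$. As $\phi$ is bounded and $\psi(\infty)>0$, this forces $a\le0$. On $(-\infty,0)$ the right side of (3.2) is then nonnegative and the left side nonpositive. Hence $d\phi=0$ there.

We have shown that $\psi+\lambda\chi$ equals a constant $-\beta$ on the negative axis. Here $\lambda\ne0$, since $\psi$ is not a multiple of $\operatorname{sgn}x$. By parity, $\lambda\chi=|\psi|-\beta$ almost everywhere. Finally, $\psi(0+)<\beta<\psi(\infty)$ because $\chi$ takes both signs. ∎

REMARKS. (1) The theorem shows that (i) fails for Proposal 2 with any tuning constants, and for the $t_\nu$ location with any $\nu>1$.

(2) Condition (a) concerns every root of (1.1). It does not cover procedures which select one among several roots with different values of $\theta$.

## 4. Robustness

The balanced equations define a pair $T=(\theta,s)$ on $\Omega$. Whether it is robust depends only on the flat pieces of $\psi$.

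**THEOREM 2.** *Let $(\psi,\alpha)$ be admissible. The balanced pair on $\Omega$ extends to a robust pair $(\mu,S)$ if and only if*

$$\psi\ \text{is not constant on any interval on which it exceeds}\ \frac{\alpha}{1-\alpha}. \tag{4.1}$$

*The extension then satisfies (i)–(iii) and (P), and $S$ is a scale. At every continuous distribution it is the unique solution of (2.2), and $S>0$. At every distribution, $P(X\le\mu)\ge\alpha$ and $P(X\ge\mu)\ge\alpha$.*

The last assertion says that $\mu$, like the $\alpha$-trimmed mean, stays between the $\alpha$- and $(1-\alpha)$-quantiles. For the necessity of (4.1), and again in Section 5, we need the following fact.

**LEMMA 1.** *Let $\Psi$ be bounded, with linearly independent components, and let $\int\Psi f_0=0$ for some $f_0\in\Omega$. Let $T$ be robust, with $T(f)=(0,1)$ for every $f\in\Omega$ such that $\int\Psi f=0$. If densities $f_n$ converge weakly to $F$ and $\int\Psi f_n\to0$, then $T(F)=(0,1)$.*

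PROOF. By approximation in $L^1$ we may suppose that $f_n\in\Omega$. The convex set $\{\int\Psi g:g\in\Omega\}$ contains a neighborhood of the origin. Otherwise a nontrivial combination of the components of $\Psi$ would be nonnegative, and integration against $f_0$ would show it to be zero. Hence there are $g_n\in\Omega$ and $\varepsilon_n\to0$ such that $(1-\varepsilon_n)f_n+\varepsilon_ng_n$ has integral zero against $\Psi$. These mixtures converge weakly to $F$. ∎

PROOF OF THEOREM 2. Write $r_0=\psi(0+)$ and $\gamma=\alpha/(1-\alpha)$. Both are less than $2\alpha$.

*Sufficiency.* For any $F$, with $Y=X-\theta$ and $s\ge0$, consider the system

$$P(Y>sR)\le\alpha\le P(Y\ge sR), \tag{4.2}$$

$$P(-Y>sR)\le\alpha\le P(-Y\ge sR), \tag{4.3}$$

$$P(|Y|>sR\ \text{or}\ R=0)\le2\alpha\le P(|Y|\ge sR). \tag{4.4}$$

For continuous $F$ it is equivalent to (2.2), and it excludes $s=0$.

Let $F_n\to F$ weakly, and let $(\theta_n,s_n)$ solve the system for $F_n$. The right-hand inequalities in (4.2) and (4.3) show that $\theta_n$ is bounded. That in (4.4), with $r_0<2\alpha$, shows that $s_n$ is bounded. Every limit point solves the system for $F$, by the portmanteau theorem; for the left side of (4.4), condition on $R>0$. Since $\Omega$ is weakly dense, every $F$ has a solution. Continuity will follow once the solution is shown to be unique.

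By (4.1),

$$P(x_1<R<x_2)=0,\quad 0\le x_1<x_2\le\infty,\qquad\text{implies}\qquad P(R\le x_1)\le\gamma. \tag{4.5}$$

In particular $R$ is unbounded. Let $(\theta,s)$ and $(\theta',s')$ be distinct solutions. By relabeling, reflection and translation we may assume that $s\le s'$ and $0=\theta\le\theta'$.

Suppose first that $\theta'>0$. Then $s'>0$, for otherwise $P(X>0)\le\alpha$ and $P(X<\theta')\le\alpha$, which is impossible. By (4.2),

$$\alpha\le P(X\ge\theta'+s'R)\le P(X>sR)\le\alpha .$$

Hence, for almost every positive value $x$ of $X$, the variable $R$ has no mass strictly between $\max\{0,(x-\theta')/s'\}$ and $x/s$, where $x/0=\infty$. By (4.5), $P(sR<x)\le\gamma$ for these $x$. Thus $\alpha=P(X>sR)\le\gamma P(X>0)$, so that $P(X\le0)\le\alpha$. It also follows that $s>0$, since $s=0$ would give $P(X>0)=\alpha$. As $R$ is unbounded, we conclude that $P(-X\ge sR)<\alpha$, contrary to (4.3).

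Suppose next that $\theta'=0$ and $s<s'$. By (4.4),

$$2\alpha\le P(|X|\ge s'R)\le P(|X|>sR\ \text{or}\ R=0)\le2\alpha ,$$

and so $P(sR<|X|<s'R)=0$. By (4.5), $P(s'R\le|x|)\le\gamma$ for almost every nonzero value $x$ of $X$. For $x=0$ this probability is $r_0$. Hence $P(|X|\ge s'R)<2\alpha$, a contradiction.

The solution is therefore unique and continuous. Equivariance follows from uniqueness. So does (P), since for fixed $(\theta,s)$ the inequalities are linear in $F$. To obtain (i), add to both variables an independent normal error, apply (2.3), and let the variance of the error tend to zero. The quantile bounds are contained in (4.2) and (4.3).

*Necessity.* A robust extension is equivariant, by continuity. Suppose that $\psi=c>\gamma$ on $(x_1,x_2)\subset(0,\infty)$, and let $x$ be any point of this interval.

If $c\ge2\alpha$, choose $m\in[0,1)$ with $mr_0+(1-m)c=2\alpha$. Put mass $m$ at 0 and mass $(1-m)/2$ at each of $\pm x$. Spreading the atoms symmetrically over shrinking intervals and using Lemma 1, we find $S=1$. But $S$ is proportional to $x$.

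If $c<2\alpha$, let $p=\alpha/c$ and $c'=\alpha/(1-p)$. Then $2\alpha<c'<1$, so there is $y>0$ with $\psi(y-)\le c'\le\psi(y+)$. Put mass $p$ at $x$ and mass $1-p$ at $-y$. Spread the atoms over shrinking intervals, dividing the second between the two sides of $-y$ so that its average value of $|\psi|$ tends to $c'$. Lemma 1 again gives $S=1$, whereas $S$ is proportional to $x+y$. ∎

Examples (a) and (b) of Section 2 thus preserve order but are not continuous at every distribution. Example (c) has both properties.

## 5. Pooling

We now drop the assumption that there are estimating equations.

**THEOREM 3.** *Let $T=(\mu,S)$ be a robust pair consisting of a measure of location and a scale. Then $T$ satisfies (P) if and only if it is the balanced pair of some admissible $(\psi,\alpha)$ satisfying (4.1). The number $\alpha$ is unique, and so is $\psi$ apart from its values at jumps.*

The proof is reduced to Theorems 1 and 2 by the following lemma.

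**LEMMA 2.** *If the pair $T$ of Theorem 3 satisfies (P), there are bounded measurable functions $\psi$ and $\chi$, the first odd and the second even, neither almost everywhere zero, such that the set $Z=\{f\in\Omega:T(f)=(0,1)\}$ is nonempty and equals $\{f\in\Omega:\int\Psi f=0\}$. They are unique up to constant factors and null sets.*

PROOF. Let $\mathcal E$ be the Banach space of continuous $f$ for which $(1+x^2)f(x)$ has a finite limit as $|x|\to\infty$, with norm $\sup(1+x^2)|f(x)|$. Then $\Omega$ is open in the hyperplane $\mathcal E_1=\{\int f=1\}$, and $T$ is norm continuous on $\Omega$. The set $Z$ is convex and closed in $\Omega$. It is not empty, since $S>0$ somewhere on the weakly dense set $\Omega$.

Write $\iota=(0,1)$. For $g=(b,a)$ with $a>0$, let $gf$ be the density of $aX+b$ when $X$ has density $f$. The map $g\mapsto gf$ is norm continuous, and

$$T(gf)=g\qquad\text{for } f\in Z. \tag{5.1}$$

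1. *$Z$ is the intersection of $\Omega$ with a closed affine subspace.*

We show that $Z$ contains every point of $\Omega$ on a line through two of its points. If not, there are $f_0,f_1\in Z$ and $t_0>0$ such that $f_1+t(f_1-f_0)\in\Omega\setminus Z$ for $0<t\le t_0$. Put

$$\Phi_t(g)=gf_1+t(gf_1-f_0).$$

If $B$ is a sufficiently small closed disc centered at $\iota$, then $\Phi_t(B)\subset\Omega$ for $0\le t\le t_0$, and $\Phi_{t_0}(B)$ misses $Z$. For $g\in\partial B$, no $\Phi_t(g)$ lies in $Z$. Indeed, $gf_1$ is on the segment from $f_0$ to $\Phi_t(g)$, and $gf_1\notin Z$ by (5.1). The loops $T\Phi_t(\partial B)$ therefore have a common winding number about $\iota$. This number is 1 for $t=0$ and 0 for $t=t_0$, a contradiction.

Thus $Z=\mathcal A\cap\Omega$, where $\mathcal A$ is the affine hull of $Z$. Since $\mathcal A$ is closed in a neighborhood of one of its points, it is closed.

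2. *The codimension of $\mathcal A$ in $\mathcal E_1$ is 2.*

Fix $f_0\in Z$ and let $\Gamma$ be the loop $gf_0$, $g\in\partial B$. By (5.1) it lies in $\Omega\setminus\mathcal A$ and cannot be contracted there. This excludes codimension 0. It also excludes codimension 1, for then $\Omega\setminus\mathcal A$ would consist of two disjoint open convex sets.

Suppose the codimension is at least 3, and deform $\Gamma$ within $\Omega\setminus\mathcal A$ into a polygon. Each edge, together with $\mathcal A$, spans a proper closed affine subspace of $\mathcal E_1$. Choose a point of $\Omega$ outside these finitely many subspaces. The polygon can be contracted to this point along straight lines without meeting $\mathcal A$, which is again impossible.

Hence $\mathcal A=\mathcal E_1\cap\ker\ell$ for a continuous linear map $\ell:\mathcal E\to\mathbb R^2$. There is also a linear map $y\mapsto h_y$ from $\mathbb R^2$ to $\mathcal E$ with $\int h_y=0$ and $\ell(h_y)=y$.

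3. *$\ell$ is given by a bounded function.*

Choose $c>0$ so that $f_0-2h_y\in\Omega$ for $|y|\le c$. Suppose that $f_n\in\Omega$ and $|\ell(f_n)|\to\infty$. Put $\varepsilon_n=c/|\ell(f_n)|$ and $y_n=\varepsilon_n\ell(f_n)$. We may assume that $y_n\to y$, where $|y|=c$. For large $n$,

$$(1-\varepsilon_n)f_0+\varepsilon_nf_n-h_{y_n}\in Z.$$

These densities converge in $L^1$ to $f_0-h_y\in\Omega\setminus Z$, contrary to robustness.

So $\ell$ is bounded on $\Omega$. By continuity, and by splitting $f$ into its positive and negative parts, $|\ell(f)|\le M\int|f|$ on $\mathcal E$ for some $M$. Therefore $\ell(f)=\int\Psi f$ with $\Psi$ bounded.

4. *Parity.*

The components of $\Psi$ span the two-dimensional space of bounded functions which annihilate $Z$. This space is invariant under reflection, so it has a basis of functions each of which is odd or even. If both were odd, every symmetric member of $\Omega$ would have $S=1$, which is absurd. If both were even, we could deform $\Gamma$ linearly into its symmetrization without changing $\ell$, and so without meeting $\mathcal A$. On the symmetrized loop $\mu=0$, so its image under $T$ does not wind about $\iota$. This contradicts (5.1). Thus one function is odd and the other even, and each is determined up to a factor. ∎

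PROOF OF THEOREM 3. The "if" part is contained in Theorem 2. Assume (P), and take $\psi$ and $\chi$ from Lemma 2. Since $\chi$ has integral zero against a positive density, it takes both signs.

Suppose that $\psi$ is a multiple of $\operatorname{sgn}x$. Then $\mu$ is the median of any $f\in\Omega$ with $S(f)>0$. Choose a symmetric density $f$ which vanishes on some interval $[-\delta,\delta]$ and has $\int\chi f=0$. By Lemma 1, $T(f)=(0,1)$. But $f$ is the $L^1$ limit of members of $\Omega$ with median $\delta$, and this contradicts robustness.

Theorem 1 now applies, and shows that the equations are the balanced ones. So $T$ agrees on $\Omega$ with a balanced pair, and Theorem 2 gives the rest. Uniqueness follows from Lemma 2 and the normalization $\psi(\infty)=1$. ∎

REMARK. A trimmed mean, with trimming proportion in $(0,\frac12)$, cannot be completed to a robust pair satisfying (P) by any choice of scale. Suppose it could, and take $X$ with a positive density and $T(X)=(0,1)$. Form $Y$ by doubling those values of $X$ which exceed a positive point beyond the upper trimming quantile. Then $\mu(Y)=0$, and the second equation in (2.2) gives $S(Y)=1$. Since $R$ is unbounded, $P(Y>R)>P(X>R)=\alpha$, and the first equation fails.

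## 6. Estimation

Throughout this section $0<\alpha<\frac12$, and we assume:

(A) $\psi$ is odd and continuously differentiable; on $[0,\infty)$ it is concave and strictly increasing, with limit 1.

Then Theorem 2 applies, $\psi'$ is positive and bounded, and $x\psi'(x)\le\psi(x)$ for $x\ge0$. We estimate $T(F)$ by $T(\hat F_n)$, where $\hat F_n$ is the empirical distribution.

Let $F$ be continuous, and standardize it so that $T(F)=(0,1)$. With $X^+$ and $X^-$ the positive and negative parts of $X$, put

$$u=\psi(X^+),\qquad v=\psi(X^-),\qquad A_\pm=E[X^\pm\psi'(X)],\qquad B_\pm=E[\psi'(X);\ \pm X>0].$$

Then $Eu=Ev=\alpha$. The estimator is consistent by Theorem 2. Once its scale is positive it solves the sample version of (1.1), since $R$ has no atoms. The estimating functions $\psi((x-\theta)^\pm/s)-\alpha$ are bounded, and are Lipschitz in $(\theta,s)$ near $(0,1)$, uniformly in $x$. Their expectations are differentiable at $(0,1)$, with Jacobian determinant $B_+A_-+B_-A_+>0$. By the standard theorem on estimating equations (van der Vaart (1998), Theorem 5.21), $n^{1/2}\mu(\hat F_n)$ is asymptotically normal with mean zero and variance $EI^2$, where

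$$I=\frac{(u-\alpha)/A_+-(v-\alpha)/A_-}{B_+/A_++B_-/A_-}. \tag{6.1}$$

If $F$ has finite variance $\sigma^2$, the efficiency relative to $\bar X$ is $e(F)=\sigma^2/EI^2$. Let $e^*$ be its infimum over all continuous $F$ with finite variance.

An upper bound for $e^*$ comes from the distribution $F_p$ with mass $p$ at 1 and $q=1-p$ at 0, where $\alpha<p<1-\alpha$. Here

$$g(p)=\mu(F_p)=\frac{\eta}{\xi+\eta},\qquad \xi=\psi^{-1}(\alpha/p),\quad\eta=\psi^{-1}(\alpha/q). \tag{6.2}$$

Spread the two atoms over shrinking intervals. By Theorem 2 and bounded convergence, the quantities in (6.1) tend to their values at $F_p$. There, in the original units, $I$ has mean zero and takes two values, whose difference is $g'(p)$ by implicit differentiation. Its variance is thus $pq\,g'(p)^2$. Since $g$ rises from 0 to 1 over an interval of length $1-2\alpha$,

$$e^*\le\inf_p\ g'(p)^{-2}\le(1-2\alpha)^2, \tag{6.3}$$

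and equality throughout is possible only if $g$ is linear.

### 6A. Existence of a positive bound

Whether there is any guarantee at all depends on how slowly $\psi$ approaches its limit.

**THEOREM 4.** *Under (A), $e^*>0$ if and only if $\liminf_{x\to\infty}x^2\psi'(x)>0$.*

PROOF. In (6.2), $\eta$ increases with $p$ and $d\xi/dp=-\alpha/(p^2\psi'(\xi))$. Hence

$$g'(p)\ge\frac{\alpha\eta}{p^2(\xi+\eta)^2\psi'(\xi)}.$$

As $p\downarrow\alpha$, the number $\xi$ increases continuously to infinity, while $\eta$ has a finite positive limit. If the lower limit in the theorem is zero, $g'$ is therefore unbounded, and $e^*=0$ by (6.3).

Conversely, suppose that $\psi'(x)\ge c_1(1+|x|)^{-2}$ for all $x$. The positive constants $c_j$ will depend only on $\psi$ and $\alpha$. Choose $K$ with $\psi(K)>2\alpha$. Since $E|\psi(X)|=2\alpha$, we have $P(|X|\le K)\ge1-2\alpha/\psi(K)$, and so $B_++B_-\ge c_2$. As $A_\pm\le\alpha<1$, formula (6.1) gives

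$$|I|\le\frac{2}{c_2\min(A_+,A_-)}.$$

Next, $\psi(x)\le c_3x/(1+x)$ for $x\ge0$. By the Schwarz inequality,

$$\alpha^2\le c_3^2\,EX^\pm\;E\frac{X^\pm}{(1+X^\pm)^2}\le\frac{c_3^2}{c_1}\,E|X|\;A_\pm .$$

Finally, each half-line at 0 has probability at least $\alpha$. Chebyshev's inequality then gives $|EX|\le\alpha^{-1/2}\sigma$, so that $E|X|\le(1+\alpha^{-1/2})\sigma$. Together these bounds show that $|I|\le c_4\sigma$. ∎

Thus $\tanh x$ and $x/(1+x^2)^{1/2}$, two familiar smooth versions of Huber's function, have $e^*=0$. The functions $(2/\pi)\arctan x$ and $x/(1+|x|)$ have $e^*>0$.

### 6B. The best bound

We next show that the upper bound (6.3) is attained.

**THEOREM 5.** *For $\psi(x)=x/(1+|x|)$,*

$$e(F)>(1-2\alpha)^2 \tag{6.4}$$

*for every continuous $F$ with finite variance, and $e^*=(1-2\alpha)^2$. The only functions satisfying (A) for which $e^*=(1-2\alpha)^2$ for every $\alpha$ are $x/(k+|x|)$, $k>0$. These all define the same measure of location.*

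PROOF. On $X>0$ we have $\psi'(X)=(1-u)^2$ and $X(1-u)=u$. With $p=P(X>0)$, this gives

$$A_+=\alpha-Eu^2,\qquad B_+=p-2\alpha+Eu^2 .$$

The same relations hold on the negative side, with $v$ and $q=1-p$. Put $\xi=Eu^2/A_+$ and $\eta=Ev^2/A_-$, so that $\alpha/A_+=1+\xi$ and $\alpha/A_-=1+\eta$. Then $I=(V-EV)/\Delta$, where

$$V=(1+\xi)u-(1+\eta)v,\qquad\Delta=(1+\xi)B_++(1+\eta)B_- .$$

We shall show that $\Delta\ge1-2\alpha$ and $\operatorname{Var}V<\operatorname{Var}X$.

By the Schwarz inequality, $\alpha^2\le pEu^2=p\alpha\xi/(1+\xi)$, that is, $(p-\alpha)\xi\ge\alpha$. Therefore

$$(1+\xi)B_+=p-2\alpha+(p-\alpha)\xi\ge p-\alpha .$$

Adding the corresponding inequality for $B_-$, we get $\Delta\ge1-2\alpha$.

For the variance, note that

$$X-V=u(X^+-\xi)-v(X^--\eta).$$

The definition of $\xi$ says that $E[u(1-u)(X^+-\xi)]=0$. Using this, and the identity $(1-u)(1+X^+)=1$, we obtain

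$$\delta_+:=E[u(X^+-\xi)]=E[u^2(X^+-\xi)]=E[u(1-u)(X^+-\xi)^2]>0 .$$

Define $\delta_->0$ in the same way. Since $uv=0$ and $EV=\alpha(\xi-\eta)$,

$$\begin{aligned}\operatorname{Cov}(V,X-V)&=(1+\xi)\delta_++(1+\eta)\delta_--\alpha(\xi-\eta)(\delta_+-\delta_-)\\&=[1+(1-\alpha)\xi+\alpha\eta]\,\delta_++[1+(1-\alpha)\eta+\alpha\xi]\,\delta_->0 .\end{aligned}$$

Hence $\operatorname{Var}X>\operatorname{Var}V$. This proves (6.4), and (6.3) shows that the bound is sharp.

Now let $\psi$ satisfy (A) and attain the bound for every $\alpha$. Then (6.2) must equal $(p-\alpha)/(1-2\alpha)$. With $k(y)=(y^{-1}-1)\psi^{-1}(y)$, this means that $k(\alpha/p)=k(\alpha/q)$. Any two numbers $y,y'\in(0,1)$ can be written as $\alpha/p$ and $\alpha/q$, by taking $\alpha^{-1}=y^{-1}+y'^{-1}$. So $k$ is constant and $\psi(x)=x/(k+|x|)$. The constant affects only the unit in which $S$ is measured. ∎

### 6C. Symmetric distributions

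The measure (2.4) and the trimmed mean tie in the worst case. To separate them we restrict $F$. The following is the counterpart of Theorem 6 of BL, which concerns trimmed means.

**THEOREM 6.** *Let $\psi(x)=x/(1+|x|)$. Let $F$ and $G$ be continuous and symmetric about 0, with finite variances. If $G^{-1}(t)/F^{-1}(t)$ is nondecreasing on $(\frac12,1)$, then $e(F)\le e(G)$.*

PROOF. Standardize both distributions to $S=1$. Let $x(t)$ and $y(t)$ be the quantile functions of the corresponding absolute values. Integrals below are over $0<t<1$. We have $\int\psi(x)=\int\psi(y)=2\alpha$. By symmetry $I=\psi(X)/E\psi'(X)$, so that

$$e(F)=\frac{\int x^2}{\int\psi(x)^2}\,\Big[1-4\alpha+\int\psi(x)^2\Big]^2, \tag{6.5}$$

where the quantity in brackets is $E\psi'(X)>0$.

The ratio $k=y/x$ is nondecreasing. There is therefore a point $t_0\in(0,1)$ with $k\le1$ to its left and $k\ge1$ to its right. Put $x_0=x(t_0)$. Then

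$$\int H(y)\ge\int H(x) \tag{6.6}$$

for any $H$ which is nonincreasing on $[0,x_0]$ and nondecreasing beyond $x_0$. The choice $H=(\psi-\psi(x_0))^2$ shows that the second factor in (6.5) is at least as large for $G$ as for $F$.

Let $\lambda$ be the first factor in (6.5), and put

$$H_0(z)=z^2-\lambda\psi(z)^2=z^2[1-\lambda(1+z)^{-2}].$$

Then $\int H_0(x)=0$, and it remains to prove that $\int H_0(y)\ge0$. The derivative of $H_0$ with respect to $\psi$ is $D(z)=2\psi(z)[(1+z)^3-\lambda]$.

If $D(x_0)\ge0$, then $D\le D(x_0)$ on $[0,x_0]$ and $D\ge D(x_0)$ beyond. So (6.6) applies to $H=H_0-D(x_0)\psi$ and gives the result.

If $D(x_0)<0$, then $H_0$ is decreasing and nonpositive on $[0,x_0]$, and it changes sign at $x_1=\lambda^{1/2}-1>x_0$. The set where $x(t)>x_1$ is not empty, since $\int H_0(x)=0$. Let $k_1\ge1$ be the infimum of $k$ on this set. For $t>t_0$ we have $y\ge x$ and $(k-k_1)H_0(x)\ge0$, so that

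$$H_0(y)\ge k^2H_0(x)\ge k_1^2H_0(x).$$

For $t<t_0$ we have $H_0(y)\ge H_0(x)\ge k_1^2H_0(x)$. Integration completes the proof. ∎

For the $\alpha$-trimmed mean, the least efficiency over symmetric unimodal distributions is $1/(1+4\alpha)$, attained at the uniform distribution (Bickel (1965)). The measure (2.4) does better for every $\alpha$.

**COROLLARY.** *Let $\psi(x)=x/(1+|x|)$, and define $m\in(0,1)$ by $2\alpha=1+m^{-1}(1-m)\log(1-m)$. Over continuous symmetric unimodal distributions with finite variance, the least efficiency is*

$$\frac{m^2}{3(4\alpha-m)}>\frac1{1+4\alpha}. \tag{6.7}$$

PROOF. For such a distribution, centered at 0, the quantile function $y(t)$ of the absolute value is convex and tends to 0 with $t$. Hence $y(t)/t$ is nondecreasing, and by Theorem 6 the uniform distribution is least favorable. Its standardized version has $|X|$ uniform on $(0,m/(1-m))$. Then $E\psi'(X)=1-m$ and $E\psi^2(X)=4\alpha-m$, and (6.5) gives the left side of (6.7).

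Now $4\alpha=\sum_{j\ge1}c_jm^j$, with $c_j=2/[j(j+1)]$. The inequality (6.7) is equivalent to

$$4\alpha(3-m^2)-3m-m^2=\sum_{j\ge3}(3c_j-c_{j-2})m^j<0 .$$

The coefficients of this series are negative for $j=3,4$ and positive for $j\ge5$, and their sum is zero. Replacing each $m^j$ by $m^4$ strictly increases the series and makes it zero. ∎

Theorem 6 also covers scale mixtures of a centered normal distribution. If $W$ has a log-concave density, then adding an independent variable does not decrease the distance between any two of its quantiles (Lewis and Thompson (1981)). Applied to $W=\log|N|$, with $N$ standard normal, this gives the hypothesis of Theorem 6. So among such mixtures with finite variance the normal is least favorable, as it is for trimmed means.

The resulting guarantees are collected in Table 6.1. The last two columns are numerical evaluations at the normal distribution.

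**TABLE 6.1.** *Least efficiency relative to $\bar X$ of the measure (2.4) and of the $\alpha$-trimmed mean*

| $\alpha$ | All $F$: both | Symmetric unimodal: (2.4) | Symmetric unimodal: trimmed | Normal mixtures: (2.4) | Normal mixtures: trimmed |
|---|---|---|---|---|---|
| .05 | .81 | .905 | .833 | .994 | .974 |
| .10 | .64 | .817 | .714 | .978 | .943 |
| .15 | .49 | .738 | .625 | .955 | .909 |
| .25 | .25 | .599 | .500 | .892 | .837 |

The table compares worst cases. We do not claim that either estimator is the more efficient at every distribution.

## 7. Conclusion

Estimating scale along with location need not disturb stochastic order. Among bounded equations, and apart from the median, order is preserved exactly when $\psi$ is monotone and the scale is fixed by the average of $|\psi|$. The robust pairs obtained in this way are all the robust pairs of a location measure and a scale that survive pooling. Those based on $\tanh x$ and similar scores carry no efficiency guarantee. The pair defined by

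$$E\,\frac{(X-\theta)^+}{s+|X-\theta|}=\alpha=E\,\frac{(X-\theta)^-}{s+|X-\theta|}$$

meets every requirement that led Bickel and Lehmann to the trimmed mean, with the same bound $(1-2\alpha)^2$. It has in addition a higher bound over symmetric unimodal distributions, and a pooling property which no robust scale can give to a trimmed mean.
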